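# On the Size of Argument-Preserving Translations from DeLP to ASPIC⁺

Claude

*Autonomous unpublished manuscript*

**Abstract.** García, Prakken and Simari relate the arguments of DeLP and ASPIC⁺ on the assumption that all ASPIC⁺ arguments are minimal and consistent. This paper determines what it costs to remove this assumption by rewriting a ground program, if the sceptically justified arguments for a query must match the warranted ones. Our lower bounds hold for *regular* ASPIC⁺ theories. These use a last-link or weakest-link ordering of totally preordered rules, or DeLP's rebut with any ordering, or unrestricted rebut with any ordering that never disprefers a strict argument. First, we construct programs with exponentially many warranted arguments for which regular theories need one rule per argument. Next, we show that for programs of treewidth $w$, evaluated with grounded semantics, the worst-case blow-up into regular theories is $2^{\Theta(2^w/\sqrt w)}$. The minimality condition alone forces this doubly exponential cost. Finally, quadratic size suffices for the same grounded notion of warrant if restricted rebut is combined with a weakest-link ordering of partially ordered rules. No complexity-theoretic assumptions are used.

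## 1 Introduction

Defeasible Logic Programming (DeLP; García and Simari 2004) and ASPIC⁺ (Prakken 2010; Modgil and Prakken 2013) both build arguments from facts, strict rules and defeasible rules. They disagree on which derivations count. ASPIC⁺ admits every tree of rule applications. DeLP demands that the defeasible rules of an argument are consistent with the strict knowledge and that none of them can be left out.

García et al. (2020) call an ASPIC⁺ theory *simplified* if all its arguments pass both tests. For such theories they establish a many-to-one correspondence with the arguments of the DeLP program that has the same facts and rules. They go on to state that justification then matches warrant in DeLP$^{(GR)}$, their variant of DeLP with grounded semantics. They also give small non-simplified theories for which the correspondence fails.

Each of those counterexamples can be repaired by deleting a rule. One might therefore hope that being simplified is only a normal form, and that every program can be rewritten into a moderately larger theory with the right justified arguments. We investigate this hope under generous conditions. The new theory may use new atoms, recursive rules and priorities. It may also generate unwanted arguments, as long as its attacks keep them from being justified. We only require that the sceptically justified arguments for a given query stand for exactly the warranted ones.

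Our lower bounds apply to *regular* theories (Definition 5). These include all theories with a last-link or weakest-link ordering of totally preordered rules. They also include all theories with DeLP's rebut, and all theories with unrestricted rebut that never disprefer a strict argument. For finite ground programs our findings are as follows.

1. Some programs of size $O(n)$ have $N=2^{\Omega(n)}$ warranted arguments for a query, and need $N$ rules in a regular theory. So no such theory has fewer rules than a plain list of the arguments. The consistency condition alone has this effect, and the minimality condition alone forces $N-O(\log N)$ rules.
2. For warrant in DeLP$^{(GR)}$, every program $P$ of treewidth $w$ has a simplified translation of size $2^{O(2^w/\sqrt w)}|P|$. Conversely, some negation-free programs of treewidth at most $w$ and size $O(2^w\sqrt w)$ need regular theories of size $2^{\Omega(2^w/\sqrt w)}$.
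3. Regularity cannot be dropped. With restricted rebut, grounded semantics and the elitist weakest-link ordering of partially ordered rules, size $O(|P|^2)$ suffices for warrant in DeLP$^{(GR)}$.

The programs in our lower bounds contain no attacks, so these bounds hold for the original DeLP as well.

Section 2 discusses earlier work and Section 3 recalls the two formalisms. Section 4 defines translations and proves the lemma on which all lower bounds rest. The three findings are proven in Sections 5, 6 and 7.

## 2 History

Besides García et al. (2020), Parsons and Cohen (2018) compared DeLP and ASPIC⁺. Within ASPIC⁺, minimality conditions were studied by Modgil and Prakken (2013) and Li et al. (2017), and a consistency condition by Wu and Podlaszewski (2015). These papers ask what changes when a condition is imposed on a given theory. We ask how large a theory must be to reproduce the effect of the condition, and we know of no earlier bound for this question.

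The nearest negative results in argumentation are conditional. Deciding whether a literal has a DeLP argument is NP-complete (Alfano et al. 2021), which bears on the time needed to find a translation but not on its size. Lehtonen et al. (2024) exclude small tractable instantiations of non-flat assumption-based argumentation unless the polynomial hierarchy collapses.

Our methods come from circuit complexity, since an acyclic theory without attacks is essentially a monotone circuit. Schnorr (1976) bounded the size of monotone arithmetic circuits by the size of a cover-free family of monomials. Jukna (2022; 2023) discusses this bound and the role of idempotence and absorption. Our Lemma 3 extends Schnorr's argument to theories with recursion, attacks and preferences, and we claim no novelty for its circuit case. Cutting derivations into balanced parts is also standard (Jerrum and Snir 1982; Bova et al. 2016), as are rank arguments and the use of codes as hard instances (e.g. Mengel 2016).

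Three further results are close to ours. Nakamura et al. (2024) show that selecting the minimal members of a family can blow up ordered decision diagrams exponentially. Amarilli et al. (2020) prove lower bounds for decomposable circuits that are singly exponential in the treewidth. Lampis et al. (2018) prove doubly exponential bounds on running time for abduction and circumscription, assuming the exponential time hypothesis. The bound of Section 6 is doubly exponential and unconditional, and it needs neither a variable order nor decomposability.

## 3 Formal Preliminaries

All theories and programs are finite and ground. Their *size* $|\cdot|$ is the number of occurrences of literals in their facts and rules. The complement of a literal $p$ is written $-p$. Apart from notation we follow García et al. (2020).

### 3.1 Abstract Argumentation Frameworks

Given a defeat relation, a set $E$ of arguments *defends* $A$ if every defeater of $A$ is defeated by a member of $E$. It is a *complete extension* if no member defeats a member and it contains exactly the arguments it defends. The *grounded* extension is the least complete extension. Preferred and stable extensions are also complete (Dung 1995).

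Unless stated otherwise, *justified* means sceptically justified: belonging to all extensions under any fixed one of these four semantics.

### 3.2 ASPIC⁺

A *theory* $T$ consists of a set $K$ of facts, sets $R_s$ and $R_d$ of strict ($\to$) and defeasible ($\Rightarrow$) rules, an asymmetric ordering $\prec$ on its arguments, and a notion of attack.

Every fact is an argument for itself. If $A_1,\dots,A_s$ are arguments for the antecedents of a rule $r$, taken in a fixed order, then $r[A_1,\dots,A_s]$ is an argument for its consequent. It has *top rule* $r$ and *immediate subarguments* $A_1,\dots,A_s$.

The set of defeasible rules used in $A$ is $\mathtt{DefRules}(A)$. The argument is *strict* if this set is empty and *defeasible* otherwise. The set $\mathtt{LDR}(A)$ of *last defeasible rules* consists of the top rule if that rule is defeasible. Otherwise it is the union of the sets $\mathtt{LDR}(A_i)$, and it is empty for a fact.

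**Definition 1 [Attack and Defeat].** Let $C$ be a subargument of $A$ with conclusion $p$, and let $X$ be an argument for $p'$. Then, on $C$:

- $X$ *rebuts* $A$ if $p'=-p$ and $C$ has a defeasible top rule (restricted rebut);
- $X$ *u-rebuts* $A$ if $p'=-p$ and $C$ is defeasible (unrestricted rebut);
- $X$ *dlp-rebuts* $A$ if the closure of $K\cup\{p,p'\}$ under $R_s$ contains complementary literals.

$X$ *defeats* $A$ on $C$ if it attacks $A$ on $C$ in the chosen sense and $X\not\prec C$.

A defeater of a subargument of $A$ also defeats $A$. Hence subarguments of justified arguments are justified.

**Definition 2 [Ranked Orderings].** Give each defeasible rule an integer rank. Let $\mathrm{val}(A)$ be the minimum (*elitist*) or maximum (*democratic*) rank in $\mathtt{DefRules}(A)$ (*weakest link*) or in $\mathtt{LDR}(A)$ (*last link*), where $\min\emptyset=+\infty$ and $\max\emptyset=-\infty$. Let $\mathrm{str}(A)$ be $\mathrm{val}(A)$ if $A$ is defeasible and $+\infty$ if $A$ is strict. An ordering is *ranked* if, for one of these four choices, $A\prec B$ iff $\mathrm{str}(A)<\mathrm{str}(B)$.

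These are the orderings of Modgil and Prakken (2013) for a total preorder on $R_d$. Equal ranks give the simple ordering, which under restricted rebut amounts to having no preferences.

In all four cases val is *monotone*, in the following sense. Fix $r$ and some of the $A_i$. Then $\mathrm{val}(r[A_1,\dots,A_s])$ is a nondecreasing function of the minimum (elitist) or maximum (democratic) of the values of the other $A_i$.

An argument $A$ is *minimal* if no argument $A'$ with the same conclusion has $\mathtt{DefRules}(A')\subsetneq\mathtt{DefRules}(A)$. It is *consistent* if $K$ and the conclusions of its subarguments yield no complementary literals under $R_s$. A theory is *simplified* if all its arguments are minimal and consistent.

### 3.3 Defeasible Logic Programming

A *program* $P=(\Pi,\Delta)$ has a non-contradictory set $\Pi$ of facts and strict rules ($\leftarrow$), and a set $\Delta$ of defeasible rules. A *presumption* is a defeasible rule with an empty body, and we identify it with its head. For $H\subseteq\Delta$, let $Cl(H)$ be the set of literals derivable from $\Pi\cup H$. The *corresponding theory* of $P$ has the same facts and rules.

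**Definition 3 [DeLP Arguments].** $\langle H,q\rangle$ is an *argument* if $q\in Cl(H)$, the set $Cl(H)$ contains no complementary literals, and no proper subset of $H$ has these two properties. Its *subarguments* are the arguments $\langle H',p\rangle$ with $H'\subseteq H$.

An argument $X$ for $p'$ *attacks* an argument on its subargument $C$ for $p$ if $\Pi\cup\{p,p'\}$ is contradictory. The attack is a *defeat* if $X\not\prec C$, where $\prec$ is any asymmetric ordering. In DeLP$^{(GR)}$ the *warranted* arguments are those in the grounded extension. About the original DeLP we only need that unattacked arguments are warranted. So in an *attack-free* program both systems warrant all arguments.

We write $\mathrm{Warr}(P,q)$ for the family of sets $H$ such that $\langle H,q\rangle$ is warranted. By minimality this family is an *antichain*: no member properly includes another.

## 4 Translations that Preserve Arguments

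García et al. (2020, Section 7) map an ASPIC⁺ argument $A$ for $q$ to $\langle\mathtt{DefRules}(A),q\rangle$. Since we allow the rules to be rewritten, we let each new rule stand for any set of old ones.

**Definition 4 [Translations].** A *translation* of a program $P=(\Pi,\Delta)$ and a literal $q$ is a theory $T$ with a *label* $\lambda(r)\subseteq\Delta$ for each rule $r$, where strict rules have the empty label. The label $\lambda(A)$ of an argument is the union of the labels of its rules. The translation is *sound* if every justified argument for $q$ has its label in $\mathrm{Warr}(P,q)$. It is *faithful* if, in addition, every member of $\mathrm{Warr}(P,q)$ is the label of such an argument.

A faithful translation always exists. For each $H\in\mathrm{Warr}(P,q)$, take a new fact $f_H$ and a rule $f_H\Rightarrow q$ with label $H$. We call this the *listing*. It can be very wasteful.

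**Example 1.** Let $n\ge2$. Take presumptions $a_i,b_i$ and strict rules $v_i\leftarrow a_i$ and $v_i\leftarrow b_i$ for $1\le i\le n$, together with $q\leftarrow v_1,\dots,v_n$ and $q\leftarrow a_1$. The listing has $2^{n-1}+1$ rules. The corresponding theory, with $\lambda(r)=\{r\}$ for defeasible $r$, is not sound, since its arguments for $q$ that use $a_1\to v_1$ are not minimal. Deleting that rule gives a faithful translation of size $O(n)$.

**Definition 5 [Regular Theories].** A theory, or translation, is *regular* if

(a) its ordering is ranked, with any of the three notions of attack; or

(b) attack is dlp-rebut; or

(c) attack is u-rebut and $X\prec Y$ holds only for defeasible $X$.

If the ordering of a regular theory is not ranked, we put $\mathrm{val}(A)=0$ for all $A$.

The next lemma says that a regular theory cannot prevent the parts of its justified arguments from being recombined. It is the only place where the lower bounds use the definition of defeat.

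**Lemma 2.** In a regular theory, let $A$ be justified and let $B$ be an occurrence of a defeasible subargument in $A$. Let $B'$ be an argument with the same conclusion as $B$ and with $\mathrm{val}(B')\ge\mathrm{val}(B)$. Suppose that $B'$ is justified, or that it has the same top rule as $B$ and justified immediate subarguments. Then the argument $A'$ obtained by replacing $B$ with $B'$ is justified.

*Proof.* Let $E$ be an extension, and let $X$ defeat $A'$ on $C'$. Since $E$ is complete, it suffices to show that a member of $E$ defeats $X$.

If $C'$ is a subargument of a justified argument, then $X$ defeats that argument and we are done. Otherwise $C'$ results, by the replacement, from a subargument $C$ of $A$ that contains the occurrence $B$, and $C'$ has the same top rule as $C$. Since $C$ contains $B$, it is defeasible. So under each notion of attack, $X$ attacks $A$ on $C$. If $X\not\prec C$, then $X$ defeats $A$ and we are done.

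For a ranked ordering this is always the case, since monotonicity gives
$$\mathrm{str}(X)\ge\mathrm{str}(C')\ge\mathrm{val}(C')\ge\mathrm{val}(C)=\mathrm{str}(C).$$

In cases (b) and (c), suppose that $X\prec C$. Then $C$ attacks $X$ on $X$: in case (b) by symmetry, and in case (c) because $X$ is defeasible. By asymmetry $C\not\prec X$. So $C$, which is in $E$, defeats $X$. ∎

## 5 The Cost of the Argument Definitions

### 5.1 Two lemmas

We first give a condition under which arguments cannot share the cost of their rules.

**Lemma 3.** Let $T$ be a sound regular translation of $P$ and $q$. Let $\mathcal S$ be a family of nonempty sets, each of which is the label of a justified argument for $q$. Suppose that for all $S,S'\in\mathcal S$ and $H\in\mathrm{Warr}(P,q)$,
$$S\subseteq S'\cup H\quad\text{implies}\quad S=S'\ \text{or}\ S=H.\tag{1}$$
Then $T$ has at least $|\mathcal S|$ rules.

*Proof.* Assume $\mathcal S\ne\emptyset$. Then the antichain $\mathrm{Warr}(P,q)$ does not contain $\emptyset$, so all justified arguments for $q$ are defeasible.

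For each literal $p$ that has a justified argument, choose one, $R_p$, of greatest value. This is possible since val takes finitely many values. For a rule $r$ whose antecedents $p_1,\dots,p_s$ all have justified arguments, put $r^*=r[R_{p_1},\dots,R_{p_s}]$.

Let $r_0$ be the top rule of $R_q$. By monotonicity and Lemma 2, $r_0^*$ is also a justified argument for $q$ of greatest value. We take it as the new $R_q$ and redefine the arguments $r^*$ accordingly. Then
$$\lambda(r_0^*)=\lambda(R_q).\tag{2}$$
This is immediate if $q$ is not an antecedent of $r_0$. If it is, then $r_0^*$ contains $R_q$, and all its other rules also occur in $R_q$.

Let the *cost* of an argument be $0$ if it is strict or one of the $R_p$. Otherwise let it be $1$ plus the sum of the costs of its immediate subarguments.

Consider any $S\in\mathcal S$ other than $\lambda(R_q)$. Let $A$ be a justified argument for $q$ with label $S$ and of least cost. Its cost is positive. By descending through subarguments of positive cost we reach an occurrence $B$ of positive cost whose immediate subarguments all have cost $0$. Let $r$ be its top rule and $p$ its conclusion. Let $Y$ be the union of the labels of the rule occurrences of $A$ outside $B$. We apply Lemma 2 twice.

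First, replacing $B$ with $R_p$ gives a justified argument of lower cost. Its label $H=Y\cup\lambda(R_p)$ is therefore a member of $\mathrm{Warr}(P,q)$ other than $S$.

Second, replacing $B$ with $r^*$ gives a justified argument with label $Y\cup\lambda(r^*)$. Each immediate subargument of $B$ has the empty label or already is the chosen argument for its conclusion. So the new label includes $S$, and by the antichain property $S=Y\cup\lambda(r^*)$.

It follows that $\lambda(r^*)\ne\lambda(R_p)$, so $r\ne r_0$ by (2). It also follows that
$$\lambda(r^*)\subseteq S\subseteq\lambda(r^*)\cup H.$$
If $S'\in\mathcal S$ leads to the same rule $r$, then $\lambda(r^*)\subseteq S'$. Hence $S\subseteq S'\cup H$, and $S=S'$ by (1). So the members of $\mathcal S$ other than $\lambda(R_q)$ lead to distinct rules other than $r_0$. ∎

Families that satisfy (1) will be obtained from the following objects.

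**Definition 6 [Constraint Systems].** A *constraint system* consists of disjoint nonempty sets $D_1,\dots,D_n$ of atoms, called *domains*, with union $D$, and distinct *nogoods* $G_1,\dots,G_m$. Each nogood consists of six atoms from six different domains. An *assignment* is a subset of $D$ with exactly one atom from each domain. A *solution* is an assignment that includes no nogood. The system is *spread* if any two distinct solutions share fewer than $n/3$ atoms.

**Lemma 4.** There is a constant $c$ such that for every sufficiently large multiple $n$ of $54$ there is a spread system with $n$ domains, $|D|\le cn$, $m\le cn$ and at least $2^{n/18}$ solutions.

*Proof.* We use the following result of Gallager (1963, Chapter 2). There is a $\delta>0$ such that, for every sufficiently large multiple $\ell$ of $6$, some binary linear code of length $\ell$ and minimum distance at least $\delta\ell$ is defined by $\ell/2$ parity checks on six positions each. Take such a code for $\ell=n/9$. It has at least $2^{\ell/2}=2^{n/18}$ words.

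We amplify its distance by grouping positions, in the manner of Alon et al. (1992). Fix $g$ with $(1-\delta)^g\le2^{-5}$. Draw $8\ell$ sequences of $g$ positions, choosing all positions independently and uniformly. A given nonzero codeword vanishes on $2\ell$ or more sequences with probability at most $2^{8\ell}\,2^{-10\ell}=2^{-2\ell}$. There are at most $2^\ell$ codewords, so we can fix sequences for which this happens to no nonzero codeword.

Introduce a domain of two values for each position and a domain of $2^g$ values for each sequence. This gives $9\ell=n$ domains. For each parity check, make the $32$ violating choices nogoods. For each value of a sequence and each value of a position that contradicts it, fix four other positions, and make all $16$ extensions of the pair to those positions nogoods.

There are $O(n)$ atoms and nogoods, and the solutions correspond one-to-one to the codewords. By linearity, two distinct codewords agree on fewer than $2\ell$ sequences. So their solutions share fewer than $\ell+2\ell=n/3$ atoms. ∎

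In the rest of this section we fix such a system and let $N$ be its number of solutions. Let $P_0$ be the program with the presumptions $D$ and the strict rules
$$v_i\leftarrow a\quad(1\le i\le n,\ a\in D_i),\qquad q\leftarrow v_1,\dots,v_n.$$
Its arguments for $q$ are the assignments. Each of DeLP's two conditions can be used to discard those that are not solutions.

### 5.2 Minimality

Let $P_{\min}$ be $P_0$ with the additional strict rules $q\leftarrow G_j$ for $1\le j\le m$. It contains no negation, so every argument of its corresponding theory is consistent.

**Proposition 5.** $P_{\min}$ is attack-free, has size $O(n)$ and has $N+m$ warranted arguments for $q$. Every faithful regular translation of $P_{\min}$ and $q$ has at least $N\ge2^{n/18}$ rules.

*Proof.* Without negation there are no attacks. We have $q\in Cl(H)$ iff $H$ meets every domain or includes a nogood. The minimal such sets are the solutions and the nogoods.

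Let $\mathcal S$ be the family of solutions. Suppose that $S\in\mathcal S$ differs from both $S'\in\mathcal S$ and $H\in\mathrm{Warr}(P_{\min},q)$. Then $|S\cap S'|<n/3$. Also $|S\cap H|<n/3$, since $H$ is another solution or has six elements. As $|S|=n$, condition (1) holds and Lemma 3 applies. ∎

### 5.3 Consistency

Let $P_{\rm con}$ be $P_0$ with an additional fact $f$ and the strict rules $\neg f\leftarrow G_j$ for $1\le j\le m$. In its corresponding theory, arguments with the same conclusion have equally many defeasible rules. So all of them are minimal.

**Proposition 6.** $P_{\rm con}$ is attack-free, has size $O(n)$ and has $N\ge2^{n/18}$ warranted arguments for $q$. A sound regular translation with $s$ rules reproduces at most $s$ of them. The least number of rules in a faithful regular translation is exactly $N$.

*Proof.* $Cl(H)$ contains complementary literals iff $H$ includes a nogood. So the arguments for $q$ are the solutions, and $\neg f$ has no argument. No strict rule has its head in $D$, and each nogood has six elements. Hence adding the conclusions of two arguments to $\Pi$ never yields $\neg f$, and there are no attacks.

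As in the previous proof, every family of solutions satisfies (1). Apply Lemma 3 to the family of labels of the justified arguments for $q$. The listing, with the simple ordering, is regular and has $N$ rules. ∎

## 6 Programs of Small Treewidth

We next ask whether translation becomes cheap when the rules of a program interact only through small sets of literals.

**Definition 7 [Treewidth].** A *tree decomposition* of a program is a tree with a set of literals, called a *bag*, at each node. The literals of each fact or rule must lie together in some bag, and the bags containing any given literal must form a connected subtree. The *treewidth* is the least $w$ for which some decomposition has bags of at most $w+1$ literals.

### 6.1 A doubly exponential lower bound

The minimality condition tests the deletion of each rule of an argument. We arrange that deleting a presumption $z_j$ triggers a check of the $j$th nogood. Only the address of $j$ has to pass through the decomposition, so exponentially many checks can share the same few literals.

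Let $w$ be large and put $k=w-9$. Let $n$ be the largest multiple of $54$ with $cn\le\binom{k}{\lfloor k/2\rfloor}$, so that $n=\Theta(2^w/\sqrt w)$. Take the system of Lemma 4 and write $G_j=\{a_{j,1},\dots,a_{j,6}\}$. Choose distinct sets $I_1,\dots,I_m\subseteq\{1,\dots,k\}$ of size $\lfloor k/2\rfloor$.

The program $Q_w$ has the presumptions $D\cup Z$, where $Z=\{z_1,\dots,z_m\}$, and the facts $v_0,u_{0,1},\dots,u_{0,k}$. Its strict rules are the following, for $1\le j\le m$, $1\le b\le k$, $1\le i\le n$ and $1\le h\le6$:
$$
\begin{aligned}
u_{j,b}&\leftarrow u_{j-1,b} &&\text{if } b\in I_j,\\
u_{j,b}&\leftarrow u_{j-1,b},\ z_j &&\text{if } b\notin I_j,\\
v_i&\leftarrow v_{i-1},\ a &&\text{for } a\in D_i,\\
y_h&\leftarrow a_{j,h},\ \{u_{m,b'}: b'\in I_j\},\\
q&\leftarrow v_n,\ y_1,\dots,y_6,\\
q&\leftarrow v_n,\ u_{m,1},\dots,u_{m,k}.
\end{aligned}
$$
It contains no negation and has size $O(nk)=O(2^w\sqrt w)$.

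**Lemma 7.** $Q_w$ has treewidth at most $w$. The family $\mathrm{Warr}(Q_w,q)$ consists of

- the sets $\alpha\cup Z$ where $\alpha$ is a solution, and
- the sets $\alpha\cup(Z\setminus\{z_j\})$ where $\alpha$ is an assignment that includes $G_j$.

*Proof.* We arrange bags along a path. First take, for the pairs $(j,b)$ in lexicographic order, the bags
$$\{z_j\}\cup\{u_{j,b'}:b'\le b\}\cup\{u_{j-1,b'}:b'\ge b\}.$$
Then take, for $i=1,\dots,n$ and each $a\in D_i$, the bag
$$\{u_{m,1},\dots,u_{m,k},\,y_1,\dots,y_6,\,q,\,v_{i-1},v_i,\,a\}.$$
Each fact and rule lies in a bag, each literal occurs in consecutive bags, and no bag has more than $k+10=w+1$ elements.

Now let $H\subseteq D\cup Z$. Then $v_n\in Cl(H)$ iff $H$ meets every domain. Moreover, $u_{m,b}\in Cl(H)$ iff $b\in I_j$ for all $j$ with $z_j\notin H$. There are three cases.

If $Z\subseteq H$, then $q\in Cl(H)$ iff $v_n\in Cl(H)$. If $Z\setminus H=\{z_j\}$, then the last rule does not apply, and $y_h\in Cl(H)$ iff $a_{j,h}\in H$. In this case $q\in Cl(H)$ iff $v_n\in Cl(H)$ and $G_j\subseteq H$. If two or more members of $Z$ are missing, then fewer than $\lfloor k/2\rfloor$ atoms $u_{m,b}$ are derivable, so $q$ is not.

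The minimal sets that derive $q$ are thus the ones listed. All are warranted, since there is no negation. ∎

Lemma 3 cannot be applied to the sets of the first kind, because those of the second kind violate (1). We use instead that each set of the second kind misses *exactly one* member of $Z$.

**Proposition 8.** Every faithful regular translation of $Q_w$ and $q$ has size at least $2^{n/18}/(m+1)$, which is $2^{\Omega(2^w/\sqrt w)}$.

*Proof.* Let $T$ be such a translation. Call $|X\cap D|$ the *weight* of a set $X$. For each solution $\alpha$, fix a justified argument $A_\alpha$ for $q$ with label $\alpha\cup Z$.

In $A_\alpha$ choose an occurrence $B=r[B_1,\dots,B_s]$ whose label has weight at least $n/3$, while each $\lambda(B_i)$ has weight below $n/3$. Then $B$ is defeasible. Let $e\in\{0,\dots,s\}$ be least such that
$$X_\alpha=\lambda(r)\cup\lambda(B_1)\cup\dots\cup\lambda(B_e)$$
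has weight at least $n/3$. Call $(r,e)$ the *slot* of $\alpha$. There are at most $|T|$ slots, so it suffices to show that at most $m+1$ solutions have the same slot.

If $e=0$, then $\lambda(r)\cap D$ is a subset of $\alpha$ with at least $n/3$ atoms. Since the system is spread, only one solution has this slot.

Let $e\ge1$. Then $X_\alpha$ has weight below $2n/3$. Let $Y_\alpha$ be the union of the labels of all rule occurrences in $A_\alpha$ other than the top rule of $B$ and those in $B_1,\dots,B_e$. Then $X_\alpha\cup Y_\alpha=\alpha\cup Z$, so $Y_\alpha$ has weight above $n/3$.

Let $\alpha_1,\dots,\alpha_d$ be the solutions with slot $(r,e)$, and write $X_i,Y_i$ for their sets. Number them so that the minimum of $\mathrm{val}(B_1),\dots,\mathrm{val}(B_e)$ is nondecreasing. For a democratic ordering use the maximum instead.

For $h<i$, take $A_{\alpha_h}$ and replace the first $e$ immediate subarguments of its occurrence $B$ with those chosen for $\alpha_i$. By monotonicity the value of $B$ does not decrease. By Lemma 2 the result is justified, so
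$$X_i\cup Y_h\in\mathrm{Warr}(Q_w,q).$$
The assignment $(X_i\cup Y_h)\cap D$ shares at least $n/3$ atoms with each of the distinct solutions $\alpha_i$ and $\alpha_h$. So it is not a solution. By Lemma 7, $X_i\cup Y_h$ misses exactly one member of $Z$. On the other hand, $X_h\cup Y_h$ misses none.

Consider the real $d\times d$ matrix with entries
$$M_{h,i}=1-|(Z\setminus Y_h)\cap(Z\setminus X_i)|.$$
It has ones on the diagonal and zeros above it, so its rank is $d$. The subtracted term is the inner product of two indicator vectors of length $m$, one depending only on $h$ and the other only on $i$. So the rank of $M$ is at most $m+1$, and $d\le m+1$. ∎

### 6.2 A matching upper bound

For the upper bound, the program may have attacks and any asymmetric ordering. We first describe its warranted arguments.

**Lemma 9.** Let $W$ be the set of conclusions of the arguments warranted in DeLP$^{(GR)}$. Then $H\in\mathrm{Warr}(P,q)$ iff

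1. $q\in Cl(H)$;
2. $q\notin Cl(H\setminus\{r\})$ for all $r\in H$; and
3. $Cl(H)\subseteq W$.

*Proof.* If $\langle H,q\rangle$ is warranted, then conditions 1 and 2 follow from Definition 3. Each $p\in Cl(H)$ is the conclusion of a subargument. Every defeater of that subargument defeats $\langle H,q\rangle$, so the subargument is warranted. This gives condition 3.

Conversely, assume the three conditions. Of two arguments with complementary conclusions at least one defeats the other, so $W$ contains no complementary literals. Hence $\langle H,q\rangle$ is an argument. Let $X$ defeat it on a subargument for $p$. By condition 3 there is a warranted argument $C$ for $p$. Now $X$ and $C$ attack each other on their conclusions, so $C$ defeats $X$ or $X$ defeats $C$. In either case some warranted argument defeats $X$. So the grounded extension defends $\langle H,q\rangle$. ∎

We also need a counting result. The number of families of subsets of an $s$-element set that are closed under intersection is $2^{O(2^s/\sqrt s)}$ (Alekseev 1989; Burosch et al. 1991).

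**Proposition 10.** Let $P$ have treewidth at most $w$, where $w\ge1$, and let warrant be that of DeLP$^{(GR)}$. For each literal $q$, there is a faithful translation of $P$ and $q$ that is simplified, has no attacks and has size $2^{O(2^w/\sqrt w)}|P|$.

*Proof.* Write $F=\mathrm{Warr}(P,q)$. In a rooted tree decomposition, attach each fact and rule of $P$ as a leaf to a bag that contains its literals. Make the tree binary by duplicating bags, remove the subtrees without such leaves, and contract nodes with one child.

The result is a binary tree with fewer than $2|P|$ nodes whose leaves are the facts and rules. For a node $t$, let $\partial t$ be the set of literals that occur both in a leaf below $t$ and in some other leaf. It lies in a bag, so $|\partial t|\le w+1$. Let $\Delta_t$ be the set of defeasible rules below $t$. Call the subsets of $\Delta_t$ *inner* and those of $\Delta\setminus\Delta_t$ *outer*.

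*Types.* Let $U$ range over two sets: $W$, and the set of all literals other than $q$. Say that $H$ and $H'$ *behave alike* if, for both $U$, we have $Cl(H)\subseteq U$ iff $Cl(H')\subseteq U$. Inner sets $X,X'$ are *equivalent* if $X\cup Y$ and $X'\cup Y$ behave alike for every outer $Y$. Equivalence of outer sets is defined symmetrically. The *type* $\tau_t(H)$ is the pair of the equivalence classes of $H\cap\Delta_t$ and $H\setminus\Delta_t$.

To count types, let the *$U$-trace* of an inner set $X$ consist of the sets $M\cap\partial t$, where $M\subseteq U$ is closed under $X$ and under the part of $\Pi$ below $t$. Define the $U$-trace of an outer set $Y$ likewise, with the rest of $\Pi$.

Then $Cl(X\cup Y)\subseteq U$ iff the two traces have a common member. From left to right, take $M=Cl(X\cup Y)$ on both sides. From right to left, take two witnesses that agree on $\partial t$ and restrict each to the literals occurring on its own side. Their union is a subset of $U$ closed under $\Pi\cup X\cup Y$.

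So the two traces of a set determine its class. Each trace is closed under intersection. By the counting result there are $2^{O(2^w/\sqrt w)}$ types at $t$.

*Exchange.* Suppose that $H,H'\in F$ have the same type at $t$, and put
$$H''=(H'\cap\Delta_t)\cup(H\setminus\Delta_t).$$
Since the inner parts are equivalent, $H''$ behaves like $H$, and $H''\setminus\{r\}$ behaves like $H\setminus\{r\}$ for each $r\in H\setminus\Delta_t$. Since the outer parts are equivalent, $H''\setminus\{r\}$ behaves like $H'\setminus\{r\}$ for each $r\in H'\cap\Delta_t$. So $H''\in F$ by Lemma 9.

Moreover, $H''$ has the same type as $H$ at the sibling and at the parent of $t$. At each of these nodes one of the two parts is unchanged. In the other, $H\cap\Delta_t$ has been replaced with a set that behaves alike whatever is added outside $\Delta_t$.

*The theory.* Introduce new atoms $[t,\tau]$. For each $H\in F$ include the following:

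- for a leaf $t$ that is a rule $r\in H$, the rule $\Rightarrow[t,\tau_t(H)]$ with label $\{r\}$;
- for any other leaf $t$, the fact $[t,\tau_t(H)]$;
- for a node $t$ with children $t_1,t_2$, the rule $[t_1,\tau_{t_1}(H)],[t_2,\tau_{t_2}(H)]\to[t,\tau_t(H)]$;
- for the root $t$, the rule $[t,\tau_t(H)]\to q$.

Each fact or rule is determined by its kind, a node and at most three types. This gives the size bound. No complementary literals occur, so there are no attacks and all arguments are consistent and justified.

We claim that the labels of the arguments for $[t,\tau]$ are exactly the sets $H\cap\Delta_t$ with $H\in F$ and $\tau_t(H)=\tau$. Each such set is obtained from the facts and rules contributed by $H$.

The converse is clear at leaves. At any other node $t$, consider an argument whose top rule was contributed by $H$. By induction, its immediate subarguments have labels $H_1\cap\Delta_{t_1}$ and $H_2\cap\Delta_{t_2}$, where $H_i\in F$ has the type of $H$ at $t_i$. Exchange the part of $H$ below $t_1$ for that of $H_1$. This preserves the types at $t_2$ and $t$, so we can next exchange the part below $t_2$ for that of $H_2$. The result is a member of $F$ with type $\tau$ at $t$ whose inner part is the label of the argument. This proves the claim, and at the root it gives faithfulness.

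It remains to check minimality. Within one argument, distinct defeasible rules have distinct singleton labels. So a non-minimal argument would give two arguments with the same conclusion and properly nested labels. For the conclusion $q$, these labels are members of $F$. For a conclusion $[t,\tau]$, the claim and one exchange extend them to properly nested members of $F$. Both are impossible in an antichain. ∎

With the simple ordering this translation is regular. So Propositions 8 and 10 match up to the constant in the exponent, and they locate the limit of polynomial translation.

**Corollary 11.** Let $w(s)\ge1$ be an integer-valued function, and let warrant be that of DeLP$^{(GR)}$. The programs $P$ of treewidth at most $w(|P|)$ have faithful regular translations of polynomial size, for all queries, iff $2^{w(s)}/\sqrt{w(s)}=O(\log s)$.

*Proof.* Sufficiency follows from Proposition 10. For necessity, let $s$ be large and put $w'=\min(w(s),\lfloor\frac12\log_2s\rfloor)$. If $w'$ is too small for $Q_{w'}$ to be defined, then $w(s)$ is below a fixed constant and there is nothing to prove. Otherwise pad $Q_{w'}$ to size $s$ with unused facts. A polynomial bound and Proposition 8 give $2^{w'}/\sqrt{w'}=O(\log s)$. For large $s$ this excludes $w'=\lfloor\frac12\log_2s\rfloor$, so $w'=w(s)$. ∎

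## 7 The Role of the Attack Relation and of Argument Evaluation

We finally examine the two assumptions of the lower bounds: regularity and sceptical justification.

Under u-rebut and dlp-rebut, an argument that is strictly preferred to a defeasible attacker of its conclusion defeats that attacker. It thereby also protects weaker arguments for the same conclusion. Under restricted rebut, an attacker with a strict top rule can survive. With partially ordered rules it can then test which rules its target uses.

Given a strict partial order $<$ on $R_d$, the elitist weakest-link ordering has $X\prec Y$ iff some member of $\mathtt{DefRules}(X)$ is below every member of $\mathtt{DefRules}(Y)$.

**Proposition 12.** Let warrant be that of DeLP$^{(GR)}$. Every program $P$ and literal $q$ have a translation with restricted rebut and the elitist weakest-link ordering of a partial order that is faithful under grounded semantics. Its size and its number of priority pairs are $O(|P|^2)$.

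*Proof.* We may assume that $q$ occurs in $P$. For each $r\in\Delta$ introduce the rules $\Rightarrow a_r$, with label $\{r\}$, and $\Rightarrow b_r$. All labels not mentioned are empty.

An *$a$-copy* of a program is obtained by renaming its literals to distinct new atoms and turning each defeasible rule $r$ into a strict rule with the extra antecedent $a_r$. A *$b$-copy* is defined likewise. Take an $a$-copy of $P$, a $b$-copy of $P$, and for each $r\in\Delta$ a $b$-copy of $P$ without $r$. Write $p^a$, $p^b$ and $p^r$ for the respective names of a literal $p$.

With a new atom $u$ and with $W$ as in Lemma 9, add
$$q^a\Rightarrow q,\qquad \Rightarrow u,\qquad \Rightarrow\neg u,$$
$$u,b_r,q^r\to-q\quad(r\in\Delta),\qquad u,p^b\to-q\quad(p\text{ a literal of }P\text{ outside }W).$$
Place each rule $\Rightarrow b_r$ below $q^a\Rightarrow q$ and below every $\Rightarrow a_{r'}$ with $r'\ne r$. There are no other priorities. The size bounds are immediate.

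The arguments $\Rightarrow u$ and $\Rightarrow\neg u$ defeat each other and have no other defeaters, so neither is in the grounded extension. The only defeater of an argument for $-q$ is $\Rightarrow\neg u$. So the grounded extension defeats no argument for $-q$. These are the only possible attackers of an argument $A$ for $q$, and they attack it on its conclusion. Hence $A$ is justified iff it has no defeater.

Let $H=\lambda(A)$, so that $q\in Cl(H)$. For an argument $X$ for $-q$, we have $X\prec A$ iff $X$ uses some $\Rightarrow b_r$ with $r\notin H$. So $A$ has a defeater iff $-q$ can be derived using $\Rightarrow b_r$ only for $r\in H$. This holds iff $q\in Cl(H\setminus\{r\})$ for some $r\in H$, or $Cl(H)\not\subseteq W$. By Lemma 9, $A$ is justified iff $H\in\mathrm{Warr}(P,q)$.

Finally, each $H\in\mathrm{Warr}(P,q)$ yields, through the $a$-copy, an argument for $q$ whose label is included in $H$. By minimality that label equals $H$. ∎

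So within this one family of orderings, $P_{\rm con}$ has a translation of size $O(n^2)$ with restricted rebut, but needs $2^{\Omega(n)}$ rules with either of the other two notions of attack. Note that the strict rules in the construction are not closed under transposition.

Credulous evaluation also escapes the bound of Proposition 6.

**Example 13.** Take the corresponding theory of $P_0$, with label $\{a\}$ for each presumption $a$. Add the strict rules $G_j\setminus\{a\}\to\neg a$ for all $j$ and $a\in G_j$. Use restricted rebut and the simple ordering. This theory is regular and has size $O(n)$.

If the label of an argument $A$ for $q$ includes a nogood, then $A$ has a defeater built from its own presumptions. Every defeater of that defeater also defeats $A$, so $A$ is in no extension. If the label is a solution, extend it to a maximal set $J\subseteq D$ that includes no nogood. The arguments whose presumptions all lie in $J$ defeat exactly the arguments with a presumption outside $J$. So they form a stable extension, which contains $A$.

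Hence the arguments for $q$ that belong to *some* preferred extension have exactly the labels in $\mathrm{Warr}(P_{\rm con},q)$.

## 8 Conclusion

We have asked whether the restriction to simplified theories in García et al. (2020) can be removed by rewriting the program. For regular theories and sceptical justification, this cannot be done with polynomial size. The consistency condition can force one rule for each of exponentially many arguments, and the minimality condition can force almost as many. At treewidth $w$, with grounded warrant, the worst-case blow-up is $2^{\Theta(2^w/\sqrt w)}$. Polynomial size is therefore guaranteed only up to a treewidth of roughly $\log\log|P|$. Restricted rebut with partially ordered rules avoids the blow-up, so in this respect the three notions of attack differ exponentially.

Two limitations should be kept in mind. Our results concern translations that preserve the arguments for a query, as is needed when arguments serve as explanations. They do not constrain translations that preserve only the answer. Moreover, the upper bounds concern size and not running time, since both constructions use the set of warranted literals.

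Several questions are left for future research. One is whether Proposition 12 can be obtained for all programs with strict rules that are closed under transposition. Another is the case of restricted rebut with last-link or democratic orderings of partially ordered rules. A third is whether Proposition 10 extends to DeLP's original notion of warrant.
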